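# The least influence of outliers on well-posed regularized M-estimators of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the robustness of regularized M-estimators of covariance can be improved by the choice of weight function. The samples are complex Gaussian, and their number is proportional to their dimension. The weight function is bounded, piecewise smooth and nondegenerate, but no monotonicity is imposed. We show that the estimating equation is asymptotically well posed if and only if the weight function crosses an explicit critical curve exactly once. From this we obtain a sharp lower bound on the weight that a well-posed estimator gives to a vanishing fraction of Gaussian outliers with a different covariance. One family of weight functions approaches the bound for all outlier covariances at once, with a unique solution and no asymptotic loss on clean data. Among the well-posed weight functions that meet a further regularity condition, we find the exact infimum of the infinitesimal measure of influence of Auguin, Morales-Jimenez, McKay and Couillet. With several crossings there can be exponentially many solutions, and we compute the exponent for generic weight functions.

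## I. Introduction

Estimating an $N\times N$ covariance matrix from $n$ samples is difficult when $n$ is comparable to $N$, and more so when some samples are outliers. Maronna's M-estimators [2] deal with outliers by giving each sample a weight $u(q)$ that depends on its squared Mahalanobis distance $q$. Their regularized versions [3] deal with the shortage of data by shrinking towards the identity.

The random matrix analysis of such estimators was developed in [4]–[6]. Building on it, Auguin, Morales-Jimenez, McKay and Couillet [1] showed that, on clean data, a regularized Maronna estimator is equivalent to a regularized sample covariance matrix (RSCM). They introduced an infinitesimal measure of influence (IMI), and used it to compare weights of Huber and Tyler type tuned to the same clean-data loss. This leaves open how small the influence can be made by *any* weight function.

The obstacle is uniqueness. Maronna's conditions ask that $u$ decrease and that $xu(x)$ increase. Louart and Couillet [7] weakened the first condition. The second remains in their work, in the concentration bounds of [8], and in the recent well-posedness theory of [9]. Redescending weights violate it, including those that also discount small distances [10], [11]. They can reject outliers completely, but their equations may have several solutions. We are not aware of a published criterion for uniqueness without this condition when $N$ and $n$ are proportional.

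In this article we give such a criterion, and use it to solve an optimality problem in the spirit of Hampel's [12]: minimize the influence of outliers, subject to well-posedness and a prescribed behavior on clean data. We work with Gaussian samples and with the bounded, piecewise smooth, nondegenerate weight functions of Assumption 2. Theorem 1 characterizes well-posedness, and Theorem 2 counts the solutions for generic weights when it fails. Theorem 3 gives the least weight of an outlier. Theorem 4 gives the least IMI among the weight functions that we call regular. In the main experiment of [1], that infimum is about $1.44$, while Maronna's conditions do not allow less than about $5.11$.

*Notation:* $\operatorname{tr}A=\frac1N\operatorname{Tr}A$ is the normalized trace, $\|A\|$ is the spectral norm, and $|A|_F=N^{-1/2}\|A\|_F$. For $z\in\mathbb C^n$ we write $\langle z_i\rangle=\frac1n\sum_i z_i$ and $|z|_p=\langle|z_i|^p\rangle^{1/p}$. Random quantities converge in probability, and "w.h.p." means with probability tending to one.

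## II. Review of regularized M-estimators in large dimensions

### A. General form of the estimators

The estimator of [1], [3], with weight function $u_0$ and parameter $\rho\in(0,1]$, solves
$$Z=\frac{1-\rho}{n}\sum_i u_0\Big(\frac1N y_i^\dagger Z^{-1}y_i\Big)y_iy_i^\dagger+\rho I .$$
Dividing $Z$ by $\rho$ does not change the trace-normalized estimator. With $u(x)=\frac{1-\rho}{\rho}u_0(x/\rho)$, it gives
$$Z=I+\frac1n\sum_{i=1}^n u(q_i)\,y_iy_i^\dagger,\qquad q_i=\frac1N y_i^\dagger Z^{-1}y_i. \tag{1}$$
Since $u$ will be arbitrary, we study the positive definite solutions of (1).

### B. Data model and known asymptotic equivalent

**Assumption 1.**

a. $c_N=N/n\to c\in(0,\infty)$.

b. The samples $y_i\sim\mathcal{CN}(0,C_i)$ are independent. We have $C_i=C$ for $n-k$ legitimate samples and $C_i=D$ for $k$ outliers.

c. $C,D\succeq0$ are deterministic with bounded norms, and $\operatorname{tr}C=\operatorname{tr}D=1$. The spectral distribution of $C$ converges to $\nu$.

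Let $S=\frac1n\sum_i y_iy_i^\dagger$. For $k=0$ and the weight functions considered there, [1, Theorem 2] shows that $\|Z-I-\theta S\|\to0$ for a constant $\theta$. The quadratic loss of the trace-normalized RSCM is asymptotically smallest at $\theta^\star=(M_2-1)/c$, where $M_2=\int\lambda^2\,\nu(d\lambda)$; see [1], [13]. We compare weight functions that share the same $\theta$.

## III. Arbitrary weight functions: Large-dimensional analysis

The proofs for this section are in Appendices A and B.

### A. The critical weight function

The function
$$m(a)=\int\frac{\lambda}{1+a\lambda}\,\nu(d\lambda),\qquad a\ge0,$$
decreases from $1$ to $0$. Let $a(t)$, $t\in(0,1]$, be its inverse, and put
$$\ell(t)=c\,t\,a(t),\qquad X(t)=t\,(1-\ell(t)).$$
Both $a$ and $\ell$ have negative derivatives and vanish at $t=1$. On the interval where $X>0$ we therefore have $X'>0$, and $X$ maps this interval onto $(0,1]$. Let $G$ be the inverse map.

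**Definition 1.** The *critical weight function* is
$$U(x)=\frac1c\Big(\frac1x-\frac1{G(x)}\Big),\qquad 0<x\le1 .$$

Since $U(X(t))=a(t)/(1-\ell(t))$, we have $U'<0$, $U(0+)=\infty$ and $U(1)=0$. We will see that $U^{-1}(\theta)$ is the limit of the distances $q_i$ computed with the RSCM $I+\theta S$.

We also set $H(x)=1/x-cu(x)$. Its reciprocal is the leave-one-out map $g$ of [4], [1], which here need not be monotone. Note that
$$H-1/G=c\,(U-u). \tag{2}$$

**Assumption 2.**

a. $u:[0,\infty)\to[0,\infty)$ is bounded and continuous. It is piecewise $C^1$ on $[0,2]$, and $H'$ has finitely many zeros in $(0,2]$.

b. $u-U$ has finitely many zeros in $(0,1]$ and changes sign at each of them. By convention, it is positive to the right of $1$.

There is always at least one zero. The Huber and Tyler weights of [1] satisfy Assumption 2 with a single zero, because $xu(x)$ increases and $xU(x)$ decreases.

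### B. Well-posedness

**Definition 2.** The function $u$ is *well posed* if, for $k=0$, the $|\cdot|_F$-diameter of the set of solutions of (1) tends to zero.

This holds in particular whenever the solution is unique w.h.p.

**Theorem 1.** *Let Assumptions 1–2 hold with $k=0$. Then $u$ is well posed if and only if $u-U$ has exactly one zero. More precisely:*

*(a) If $x_0$ is the only zero and $\theta=u(x_0)$, then $\|Z-I-\theta S\|\to0$ uniformly over all solutions. If also $x_0<1$, $u$ is $C^1$ near $x_0$ and $u'(x_0)>U'(x_0)$, then w.h.p. there is exactly one solution.*

*(b) For every zero $x_c$ and every $\eta>0$, w.h.p. some solution has $|\langle q_i\rangle-x_c|\le\eta$.*

Thus the equivalence with the RSCM needs neither monotonicity condition, nor the bound $\phi_\infty<1/c$ of [1], where $\phi_\infty=\sup_x xu_0(x)$.

**Remark 1.** For a Maronna function $u_0$ and fixed $x$, the value $xu(x)$ sweeps $(0,\phi_\infty)$ as $\rho$ sweeps $(0,1)$. A level $\theta$ is therefore reachable by tuning $\rho$ exactly when $\phi_\infty>\theta U^{-1}(\theta)$. The statement in [1, Propositions 1–2] that every $u_0$ reaches the optimal level needs this proviso.

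### C. Number of solutions

Let $F_t=\{x:H(x)=1/t\}$, a finite subset of $(0,t]$. Let $s(t)$ be the largest Shannon entropy of a probability law on $F_t$ with mean $X(t)$, or $-\infty$ if there is none. Put $\Sigma=\sup_{0<t\le1}s(t)$. Let $\mathcal N_\delta$ be the largest number of solutions at mutual $|\cdot|_F$-distance at least $\delta$.

**Theorem 2.** *Let Assumptions 1–2 hold with $k=0$, and let the local extrema of $H$ in $(0,1)$ have distinct values. For every $\eta>0$ and every sufficiently small fixed $\delta>0$, w.h.p.*
$$\Big|\frac1n\log\mathcal N_\delta-\Sigma\Big|\le\eta .$$

For example, suppose that $u'(x_c)<-1/(cx_c^2)$ at a zero $x_c<1$. Then $H'(x_c)>0$, so $F_{G(x_c)}$ has points on both sides of $x_c$, and $\Sigma>0$. A steep rejection rule of this kind creates exponentially many solutions.

## IV. Large-dimensional robustness: Lower bounds and their attainment

The proofs for this section are in Appendix C. Fix $\theta>0$, for instance $\theta^\star$, and set
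$$x_0=U^{-1}(\theta),\quad t_0=G(x_0),\quad a_0=a(t_0),\quad \ell_0=\ell(t_0),\quad T=(I+a_0C)^{-1}.$$
Let $\mathcal U_\theta$ be the class of well-posed functions that satisfy Assumption 2 and are equivalent to $I+\theta S$ on clean data. By Theorem 1, these are the functions for which $x_0$ is the only zero of $u-U$.

We call $u\in\mathcal U_\theta$ *regular* if it is $C^1$ near $x_0$ with $u'(x_0)>U'(x_0)$, and if $H$ is strictly decreasing on $\{x\le2:H(x)>0\}$. The function $v(t)=u(H^{-1}(1/t))$, through which [1] expresses the IMI, then exists and is differentiable at $t_0$.

**Assumption 3.** $\operatorname{tr}DT\to\alpha$ and $\operatorname{tr}(CTDT)/\operatorname{tr}(CTCT)\to\kappa$.

This always holds along a subsequence, with $0<\alpha\le1$.

### A. Weight of the outliers

Define
$$v_*(\alpha)=\frac1c\Big(\frac1{\max\{x_0,X(\alpha)\}}-\frac1\alpha\Big)_+ .$$

**Theorem 3.** *Let Assumptions 1 and 3 hold with $k=o(n)$, and let $\eta>0$.*

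*(a) For every $u\in\mathcal U_\theta$, w.h.p. every solution gives every outlier a weight of at least $v_*(\alpha)-\eta$.*

*(b) There is a regular $u\in\mathcal U_\theta$, depending only on $(c,\nu,\theta,\eta)$, such that for each $D$, w.h.p. every solution gives every outlier a weight of at most $v_*(\alpha)+\eta$.*

The functions in (b) approximate $U(x)\mathbf 1\{x_0\le x\le1\}$. Legitimate samples have weight $\theta$. With $r=\alpha/t_0$, the least relative weight of an outlier is
$$\frac{v_*(\alpha)}{\theta}=\begin{cases}\dfrac{(r-1+\ell_0)_+}{r\,\ell_0},& r\le1,\\[3mm] \dfrac1r\cdot\dfrac{\ell(\alpha)\,(1-\ell_0)}{\ell_0\,(1-\ell(\alpha))},& r\ge1.\end{cases}$$

For comparison, an outlier has limiting distance $x$ with $H(x)=1/\alpha$, so that $u(x)=xu(x)/[\alpha(1-cxu(x))]$. Under Maronna's conditions its relative weight is therefore at least $\min\{1,1/r\}$. Theorem 3 improves on this strictly for every $r\ne1$. It also shows that *no well-posed estimator in this class can reject outliers with $t_0(1-\ell_0)<\alpha<1$.*

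### B. Infinitesimal measure of influence

Let $Z^\epsilon$ be any measurable choice of solution for $k=\lfloor\epsilon n\rfloor$. Following [1], define
$$\mathrm{IMI}(u)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1\epsilon\left\|\mathbb E\Big[\frac{Z^\epsilon}{\operatorname{tr}Z^\epsilon}-\frac{Z^0}{\operatorname{tr}Z^0}\Big]\right\| .$$
For $w,\mu\ge0$, put
$$j(w)=\frac1{X'(t_0)}\Big(a_0-\frac{\kappa w}{1+c\alpha w}\Big),$$
$$\mathcal I(w,\mu)=\limsup_{N}\left\|\frac{w}{1+\theta}(D-I)-\frac{\theta(1+w)-(1-\mu)j(w)}{(1+\theta)^2}(C-I)\right\| .$$
Finally, let $\mathcal W$ be the interval of values $\frac1c\big(\frac1x-\frac1\alpha\big)$, where $x\in(0,\alpha]$ lies between $x_0$ and $X(\alpha)$, endpoints included. Its minimum is $v_*(\alpha)$.

**Theorem 4.** *Let Assumptions 1 and 3 hold. Every regular $u\in\mathcal U_\theta$ satisfies*
$$\mathrm{IMI}(u)=\mathcal I\big(v(\alpha),\mu(u)\big),\qquad \mu(u)=\frac{U'(x_0)}{U'(x_0)-u'(x_0)}. \tag{3}$$
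*Moreover,*
$$\inf_{u\in\mathcal U_\theta\ \mathrm{regular}}\mathrm{IMI}(u)=\inf_{w\in\mathcal W,\ \mu\ge0}\mathcal I(w,\mu).$$

Formula (3) extends [1, Corollary 3]. The second statement reduces the optimization over weight functions to two scalar parameters. A nonincreasing $u$ is confined to $\mu\ge1$, while $\mu\to0$ corresponds to a weight that rises steeply through $x_0$.

Consider the setting of [1, Fig. 3]: $c=3/2$, $C_{il}=0.9^{|i-l|}$, $D_{il}=0.2^{|i-l|}$ and $\theta=\theta^\star$. Szegő's theorem gives $m(a)=(1+2M_2a+a^2)^{-1/2}$ with $M_2=181/19$, and
$$\theta\approx5.684,\quad a_0\approx2.704,\quad t_0\approx0.1293,\quad \alpha\approx0.5771,\quad\kappa\approx2.250 .$$
Here $j>0$. Evaluating the Toeplitz symbols at frequency zero shows that the smallest allowed $\mu$ and $w$ are optimal. The formulas give the following rounded values.

| Class (regular weight functions) | Relative weight of an outlier | IMI |
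|---|---|---|
| RSCM | 1 | 14.9 |
| Maronna's conditions (lower bound) | 0.224 | 5.11 |
| Well posed (exact infimum) | 0.020 | 1.44 |

## V. Discussion and concluding remarks

In the proportional regime, a single crossing of the critical curve takes the place of Maronna's conditions. This leaves room for a substantial gain in robustness at no first-order cost on clean data, and Theorems 3 and 4 say exactly how much.

Gaussian data belong to the model of [1], so the lower bounds limit any improvement that is to hold throughout that model. We have proved attainment only for Gaussian data. The extremal weights depend on $c$ and $\nu$, and we have not studied data-driven versions of them. The bounds do not cover procedures that accept several solutions and select one by an additional rule.

## Appendix: Proofs

### A. Two estimates on weighted sample covariance matrices

Write $y_i=C_i^{1/2}\xi_i$ with $\xi_i$ standard Gaussian. Let $Y$ and $\Xi$ have columns $y_i$ and $\xi_i$, and let $K=\sup u$. For $w\in[0,K]^n$, put
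$$Q(w)=\Big(I+\frac1nY\operatorname{diag}(w)Y^\dagger\Big)^{-1},$$
and let $Q_i(w)$ be the same matrix with $w_i$ set to zero. Define
$$q_i(w)=\tfrac1Ny_i^\dagger Qy_i,\qquad d_i(w)=\tfrac1Ny_i^\dagger Q_iy_i,\qquad \gamma_i(w)=\operatorname{tr}C_iQ,$$
$$t(w)=\operatorname{tr}CQ,\qquad t'(w)=\operatorname{tr}DQ,\qquad e_i(w)=\frac1{q_i}-cw_i-\frac1{\gamma_i}.$$
The Sherman–Morrison formula gives $1/q_i=1/d_i+c_Nw_i$.

The solutions of (1) are the matrices $Q(w)^{-1}$ with $w_i=u(q_i(w))$ for all $i$. They exist by Brouwer's theorem and satisfy
$$H(q_i)=1/\gamma_i+e_i. \tag{4}$$

Below, $L$ denotes constants independent of $n$ and $w$. We work on the event, which holds w.h.p., that $\|\Xi\|\le2(1+\sqrt c)\sqrt n$ and all $\|y_i\|^2/N$ lie in $[\frac12,2]$. On it, $q_i,d_i\in[1/L,2]$ and $t,t'\in[1/L,1]$. Since $u$ is Lipschitz on $[0,2]$, any two solutions satisfy
$$L^{-1}|Z-\tilde Z|_F\le|q-\tilde q|_2\le L|Z-\tilde Z|_F. \tag{5}$$

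The first lemma combines the classical resolvent computation [14] with a standard net argument.

**Lemma 1.** *For any $k$, uniformly in $w\in[0,K]^n$, we have $|e(w)|_1\to0$ and*
$$\operatorname{tr}AQ(w)-\operatorname{tr}A\Big(I+\Big\langle\frac{w_iC_i}{1+cw_i\gamma_i(w)}\Big\rangle\Big)^{-1}\to0,\qquad A\in\{C,D\}.$$

*Proof.* First fix $w$ and let $\bar\gamma_i=\mathbb E\gamma_i$. For bounded $B$ independent of $y_i$, the difference $\frac1Ny_i^\dagger By_i-\operatorname{tr}C_iB$ is $O(N^{-1/2})$ in $L^2$. Also $|\operatorname{tr}B(Q-Q_i)|\le\|B\|/N$, which gives $\operatorname{Var}\gamma_i=O(1/n)$ by the Efron–Stein inequality. Hence $d_i-\bar\gamma_i\to0$ in $L^2$, and
$$\mathbb Eq_i=\frac{\bar\gamma_i}{1+cw_i\bar\gamma_i}+o(1).$$
Let $R=\big(I+\langle w_iC_i/(1+cw_i\bar\gamma_i)\rangle\big)^{-1}$. The resolvent identity yields
$$\operatorname{tr}A(R-Q)=\left\langle w_i\Big[\frac{\frac1Ny_i^\dagger RAQ_iy_i}{1+c_Nw_id_i}-\frac{\operatorname{tr}C_iRAQ}{1+cw_i\bar\gamma_i}\Big]\right\rangle,$$
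which tends to zero in $L^1$. These estimates are uniform in $i$ and in the deterministic vector $w$.

It remains to show that $\sup_{w,z}|f-\mathbb Ef|\to0$ for $f=\operatorname{tr}AQ(w)$ and for
$$f=\langle z_iq_i(w)\rangle=\operatorname{tr}\Big(Q(w)\,\frac1nY\operatorname{diag}(z)Y^\dagger\Big),\qquad z\in[-1,1]^n.$$
On the convex set $\{\|\Xi\|\le2(1+\sqrt c)\sqrt n\}$, each $f$ is $L/n$-Lipschitz in $\Xi$ for the Frobenius norm. It is also $L$-Lipschitz in $(w,z)$ for the maximum norm.

Compose $f$ with the Frobenius projection onto this set. The projection is $1$-Lipschitz and equals the identity except with exponentially small probability, so $\mathbb Ef$ changes by $o(1)$ uniformly. By Gaussian concentration, a deviation of size $\eta$ then has probability at most $2e^{-\eta^2n^2/L}$. A union bound over an $\eta$-net with $(L/\eta)^{2n}$ points proves the claim.

The supremum over $z$ gives $\sup_w\langle|q_i-\mathbb Eq_i|\rangle\to0$. The claim also allows $\bar\gamma_i$ to be replaced by $\gamma_i(w)$ throughout. ∎

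When $k=o(n)$, Lemma 1 gives $\langle w_i/(1+cw_it)\rangle=a(t)+o(1)$ at $t=t(w)$. Define the decreasing function
$$\Psi_w(t)=\Big\langle\frac1{1+cw_it}\Big\rangle-1+\ell(t).$$
Then, uniformly in $w$,
$$\Psi_w(t(w))\to0,\qquad \langle q_i\rangle-X(t(w))\to0,\qquad t'(w)-\operatorname{tr}D\big(I+a(t(w))C\big)^{-1}\to0. \tag{6}$$

**Lemma 2.** *For any deterministic $w^0\in[0,K]^n$, w.h.p. every $w\in[0,K]^n$ satisfies*
$$\max_i|e_i(w)|\le L|w-w^0|_4+o(1).$$

*Proof.* Fourth moments of Gaussian quadratic forms and a union bound give $\max_i|d_i(w^0)-\gamma_i(w^0)|\to0$. The resolvent identity gives $|\gamma_i(w)-\gamma_i(w^0)|\le L|w-w^0|_2$.

Fix $i$. For $l\ne i$, let $b_l(w)=y_l^\dagger Q_i(w)y_i/\sqrt N$, and let $b_i=0$. The resolvent identity and Hölder's inequality give
$$|d_i(w)-d_i(w^0)|\le|w-w^0|_4\;|b(w^0)|_4\;|b(w)|_2 .$$
On our event, $|b(w)|_2\le L$ for all $w$.

Conditionally on the other samples, $b(w^0)=B\xi_i$, where $\|B\|\le L$ whenever those samples obey the norm bound. Thus $|b(w^0)|_4$ has bounded mean and is $Ln^{-1/4}$-Lipschitz in $\xi_i$. It exceeds a constant with probability at most $e^{-\sqrt n/L}$. A union bound over $i$ finishes the proof, since $e_i=1/d_i-1/\gamma_i+(c_N-c)w_i$. ∎

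### B. Proofs of the results in Section III

The next two lemmas construct exact solutions for $k=0$.

**Lemma 3.** *Let $t_*\in(0,1]$, and let $H$ be strictly monotone near each of the points $x^1,\dots,x^h\in F_{t_*}$. Let $x^l(t)$ be the root of $H=1/t$ near $x^l$. For a probability vector $p$, put*
$$\Phi(t)=\sum_lp_lx^l(t)-X(t)\quad(t\le1),\qquad \Phi(t)=-1\quad(t>1).$$
*Suppose that $\Phi(t_*-\delta)\Phi(t_*+\delta)<0$ for all small $\delta>0$. Let $\sigma\in\{1,\dots,h\}^n$ be a deterministic word whose letter frequencies tend to $p$. Then for each $\eta>0$, w.h.p. some solution has $\max_i|q_i-x^{\sigma_i}|\le\eta$.*

*Proof.* Choose $\eta_n\to0$ so slowly that $\sup_w|e(w)|_1\le\eta_n$ w.h.p. Consider the compact convex set
$$\mathcal K=\{(t,z):|t-t_*|\le\delta,\ \max_i|z_i|\le\eta_0,\ |z|_1\le\eta_n\}.$$
For $(t,z)\in\mathcal K$, let $x_i$ be the root of $H(x_i)=1/t+z_i$ near $x^{\sigma_i}$, and put $w_i=u(x_i)$. If $\eta_0$ and $\delta$ are small, these are continuous functions of $(t,z)$, and $|x_i-x^{\sigma_i}|\le\eta$.

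Let $w_i^0=u(x^{\sigma_i})$. Then $|w-w^0|_4\le\omega(\delta)+o(1)$ on $\mathcal K$, where $\omega(\delta)\to0$ as $\delta\to0$. Choose $\delta$ so small that Lemma 2 gives $\max_i|e_i(w)|\le\eta_0$ throughout $\mathcal K$.

At an endpoint $t=t_*\pm\delta\le1$, we have $\Psi_w(t)=\Phi(t)/t+o(1)$. Since $\Psi_w$ decreases and $\Psi_w(t(w))\to0$, the difference $t(w)-t$ has the sign of $\Phi(t)$. This also holds at an endpoint $t>1$, because $t(w)\le1$.

Choose the sign $\pm$ so that $\pm(t(w)-t)$ points inward at both endpoints. Map $(t,z)$ to
$$\big(t\pm(t(w)-t),\ e(w)\big),$$
with the first coordinate clipped to $[t_*-\delta,t_*+\delta]$. This is a continuous map of $\mathcal K$ into itself, so it has a fixed point. There $t$ is not an endpoint, and hence $t(w)=t$ and $e(w)=z$. It follows that
$$1/q_i(w)-cw_i=1/t+z_i=1/x_i-cw_i .$$
Thus $q_i(w)=x_i$ and $w_i=u(q_i(w))$. ∎

Call a level $t$ *simple* if $H$ is $C^1$ with $H'\neq0$ near every point of $F_t$. All but finitely many levels are simple. Say that $t$ *straddles* if $\min F_t<X(t)<\max F_t$.

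**Lemma 4.** *If $t$ is simple and straddles, then Lemma 3 applies at $t$ to a dense subset of the laws $p$ on $F_t$ with mean $X(t)$.*

*Proof.* We have $H(0+)=\infty$, and $H(x)<1/t$ for $x>t$. So $F_t$ has an odd number of points, at least three, and the derivatives $(x^l)'(t)$ alternate in sign. They are therefore not an affine function of $x^l$.

The polytope of laws with mean $X(t)$ contains a law with full support. Hence the affine function $p\mapsto\Phi'(t)$ is not constant on it, and is nonzero on a dense subset. ∎

#### 1) Theorem 1

*Part (a), convergence.* We allow $k=o(n)$, for later use. Put $t_0=G(x_0)$. Take any sequence of solutions along which the errors in Lemmas 1 and 2 vanish. Along a subsequence, $t(w)\to t$ and the empirical law of the $q_i$ converges. By (4) and (6), its limit is supported on $F_t$ and has mean $X(t)$.

By (2), $H>1/G>1/t_0$ on $(0,x_0)$, and $H<1/G<1/t_0$ on $(x_0,1]$. If $t>t_0$, every $x\in F_t$ exceeds $x_0$, so $G(x)<t$ and $x<X(t)$. This contradicts the value of the mean. If $t<t_0$, we find in the same way that every $x\in F_t$ exceeds $X(t)$. Hence $t=t_0$, and $F_{t_0}=\{x_0\}$.

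It follows that $|w-\theta\mathbf 1|_4\to0$. Lemma 2 with $w^0=\theta\mathbf 1$ then gives $\max_i|e_i|\to0$. By (4) and (6), uniformly over solutions and samples,
$$q_i\to x_0\ \text{ for legitimate }i,\qquad H(q_i)-1/\operatorname{tr}DT\to0\ \text{ for outliers}. \tag{7}$$
For $k=0$, this gives $\|Z-I-\theta S\|\le\|S\|\max_i|w_i-\theta|\to0$.

*Part (a), uniqueness.* We have $\partial q_i/\partial w_l=-M_{il}(w)$, where
$$M_{il}=\frac{|y_i^\dagger Qy_l|^2}{nN}.$$
The matrix $M$ has nonnegative entries and, as a Schur product, is positive semidefinite.

For fixed $\vartheta>0$, (6) and Lemma 2 give $q_i(\vartheta\mathbf 1)\to U^{-1}(\vartheta)$ uniformly in $i$. These functions are convex in $\vartheta$, so their derivatives also converge uniformly in $i$. The row sums of $M(\theta\mathbf 1)$ thus tend to $1/|U'(x_0)|$. Using $\|A\circ B\|\le\|A\|\|B\|$, we get $\|M(w)\|\le1/|U'(x_0)|+o(1)$ whenever $\max_i|w_i-\theta|\to0$.

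For two solutions, $\Delta q=-\bar M\Delta w$, where $\bar M$ is the average of $M$ on the segment between their weight vectors. Therefore
$$(u'(x_0)-o(1))\|\Delta q\|^2\le\Delta w^{\mathsf T}\Delta q\le-\frac{\|\Delta q\|^2}{\|\bar M\|}\le(U'(x_0)+o(1))\|\Delta q\|^2 .$$
This forces $\Delta q=0$.

*Part (b).* Let $t_c=G(x_c)$. There are three cases.

- Suppose that $x_c<1$ and $H$ is strictly monotone near $x_c$. For the local root $x(t)$, the difference $x(t)-X(t)$ has the sign of $H-1/G$ at $x(t)$. This changes sign at $t_c$, so Lemma 3 applies with $h=1$.
- Suppose that $x_c=1$. Then $H>1/G>1$ just to the left of $1$, and $H<1$ to the right. So $H$ is strictly decreasing near $1$, and $\Phi>0$ just below $1$. Lemma 3 applies again.
- Suppose that $x_c<1$ is a local extremum of $H$. At a maximum, $H<1/G$ just to the left, and hence $H>1/G$ just to the right. For $t$ slightly above $t_c$, the two nearby roots satisfy $x_-<x_c<X(t)<x_+$. At a minimum, taking $t$ slightly below $t_c$ gives $x_-<X(t)<x_c<x_+$. Lemma 4 at a simple such level gives solutions with $\langle q_i\rangle$ close to $X(t)$, hence close to $x_c$.

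Finally, (5) shows that two distinct zeros produce solutions whose distance stays bounded away from zero. ∎

#### 2) Theorem 2

*Upper bound.* Fix $\delta$, a level $t_*\in[1/L,1]$ and $\eta'>0$. By (4), (6) and Lemma 1, there is a neighborhood of $t_*$ with the following property w.h.p. For every solution with $t(w)$ in it, $q$ is within $\eta'$ in $|\cdot|_2$ of a word in $F_{t_*}^n$ whose mean is within $2\eta'$ of $X(t_*)$.

For small $\eta'$, counting words by their letter frequencies gives at most $e^{n(\Sigma+\eta/2)}$ such words. By (5), each accounts for at most one member of a $\delta$-separated family. A finite cover of $[1/L,1]$ proves the bound.

*Lower bound.* We may assume $\Sigma>0$. Any level with $s(t)>0$ straddles. Its set $F_t$ contains at most one local extremum of $H$, so all its points persist as the level moves to one side of $t$. Perturbing the optimal law slightly shows that $s(t)$ is at most the lower limit of $s$ from that side. Hence $\Sigma$ is approached by simple straddling levels.

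Choose such a level, and a law $p$ from Lemma 4 with entropy above $\Sigma-\eta/2$. Consider all words with fixed letter frequencies tending to $p$. By exchangeability, the failure probability in Lemma 3 is the same for each of them. By Markov's inequality, w.h.p. at least half of them are realized by solutions, within a quarter of the smallest gap in $F_t$.

Select greedily a subfamily at mutual Hamming distance at least $\delta'n$. For small $\delta'$, this loses a factor of at most $e^{n\eta/4}$. By (5), the corresponding solutions are separated by a positive constant. ∎

### C. Proofs of the results in Section IV

#### 1) Construction of regular weight functions

Extend $G$ by $G(x)=x$ for $x\ge1$. Let $P$ be strictly increasing and piecewise linear, with $P(0)<0$ and $P(x_0)=t_0$. Let it be linear near $x_0$, with slope greater than $G'(x_0)+\zeta$ for some $\zeta>0$. Put $G_\zeta(x)=G(x)+\zeta(x-x_0)$, and define on $(0,2]$
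$$g=\begin{cases}\max\{x,\min\{P,G_\zeta\}\},&x\le x_0,\\ \max\{P,G_\zeta\},&x\ge x_0,\end{cases}\qquad u=\frac1c\Big(\frac1x-\frac1g\Big). \tag{8}$$
Extend $u$ by a constant beyond $2$.

The function $g$ is continuous and piecewise analytic, with positive derivative. It satisfies $g\ge x$, equals $x$ near $0$, and equals $P$ near $x_0$. Moreover, $g-G$ has the sign of $x-x_0$. So $u$ is a regular member of $\mathcal U_\theta$, with $H=1/g$. Since
$$u'(x_0)-U'(x_0)=\frac{P'(x_0)-G'(x_0)}{ct_0^2},$$
any value $\mu(u)\in(0,\infty)$ can be prescribed, for all sufficiently small $\zeta$.

#### 2) Theorem 3

*Part (a).* By (7), any limit point $x$ of the distances of outliers satisfies $H(x)=1/\alpha$. Thus $u(x)=\frac1c(\frac1x-\frac1\alpha)$ and $x\le\alpha\le1$. If $x>x_0$, then $H(x)<1/G(x)$, so $x<X(\alpha)$. In all cases $x\le\max\{x_0,X(\alpha)\}$, and hence $u(x)\ge v_*(\alpha)$.

*Part (b).* In (8), choose $P<0$ on $[0,x_0-\zeta]$ and $P\le t_0+\zeta$ on $[0,2]$. Let $x$ be the root of $g(x)=\alpha$. If $x\le x_0-\zeta$, then $u(x)=0$. If $\alpha>t_0+\zeta$, then $G_\zeta(x)=\alpha$, so $x\ge X(\alpha-\zeta)$.

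Therefore either $u(x)=0$, or $x\ge\max\{x_0,X(\alpha)\}-o(1)$ as $\zeta\to0$, uniformly in $\alpha\in(0,1]$. Together with (7), this proves the claim. ∎

#### 3) Theorem 4

*Step 1: the limiting equations.* Fix $\epsilon$. Below, $o_P(1)$ refers to $n\to\infty$, and $o(\epsilon)$ to a deterministic bound independent of $n$. Write $t=t(w)$ and $t'=t'(w)$ for the chosen solution, and put $f(z)=v(z)/(1+czv(z))$.

By (4) and Lemma 1, $w$ is within $o_P(1)$ in $|\cdot|_2$ of the vector $\tilde w$ that equals $v(t)$ on legitimate samples and $v(t')$ on outliers. Lemma 1 also gives
$$t=\operatorname{tr}CR+o_P(1),\qquad t'=\operatorname{tr}DR+o_P(1),$$
$$R=\big(I+(1-\epsilon)f(t)C+\epsilon f(t')D\big)^{-1}.$$

Let $x=H^{-1}(1/t)=t-ct^2f(t)$. The equation $t=m(f(t))$ is equivalent to $x=X(t)$, so its only solution is $t_0$. By compactness, for small $\epsilon$ the pair $(t,t')$ lies w.h.p. in any prescribed neighborhood of $(t_0,\alpha)$.

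*Step 2: linearization.* Expanding $R$ in $\epsilon$, and using $f(t_0)=a_0$, we obtain
$$t=m(f(t))-\epsilon\,m'(a_0)\big(a_0-\kappa f(\alpha)\big)+o(\epsilon)+o_P(1).$$
Apply the inverse function $a(\cdot)$ and multiply by $ct^2$. This gives
$$X(t)-x=ct^2\big(f(t)-a(t)\big)=\epsilon\,ct_0^2\big(a_0-\kappa f(\alpha)\big)+o(\epsilon)+o_P(1).$$
Consequently,
$$u(x)-U(x)=\frac{t-G(x)}{c\,t\,G(x)}=\epsilon\,j(v(\alpha))+o(\epsilon)+o_P(1).$$
Since $u'(x_0)>U'(x_0)$, we can solve for $x-x_0$. The result is
$$v(t)=u(x)=\theta+\epsilon\,(1-\mu(u))\,j(v(\alpha))+o(\epsilon)+o_P(1). \tag{9}$$

*Step 3: expectations.* For a deterministic unit vector $z$, replacing $w$ by $\tilde w$ changes $z^\dagger Zz$ by at most
$$|w-\tilde w|_2\,\langle|z^\dagger y_i|^4\rangle^{1/2}.$$
This tends to zero in $L^1$, uniformly in $z$. The sums of $|z^\dagger y_i|^2/n$ over each class approach their means in $L^2$, also uniformly in $z$. Further, $\operatorname{tr}Z\ge1$ and $\operatorname{tr}Z=\Lambda+o_P(1)$, where
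$$\Lambda=1+(1-\epsilon)v(t)+\epsilon v(t').$$
Hence, up to an error that vanishes in spectral norm as $n\to\infty$,
$$\mathbb E\frac{Z^\epsilon}{\operatorname{tr}Z^\epsilon}=I+\mathbb E\Big[\frac{(1-\epsilon)v(t)}{\Lambda}\Big](C-I)+\epsilon\,\mathbb E\Big[\frac{v(t')}{\Lambda}\Big](D-I).$$
For $\epsilon=0$, the right side is $I+\frac{\theta}{1+\theta}(C-I)+o(1)$. Subtracting and inserting (9) proves (3).

*Step 4: the attainable parameters.* Let $u$ be regular, so that $\mu(u)>0$, and let $H(x_1)=1/\alpha$. If $\alpha>t_0$, then $x_0<x_1<X(\alpha)$, by the monotonicity of $H$ and (2). If $\alpha<t_0$, then likewise $X(\alpha)<x_1<x_0$. If $\alpha=t_0$, then $x_1=x_0$. Thus $v(\alpha)\in\mathcal W$.

Conversely, suppose $\alpha\ne t_0$, and take $x_1\in(0,\alpha)$ strictly between $x_0$ and $X(\alpha)$. In (8), choose $P$ through the point $(x_1,\alpha)$, with any admissible slope at $x_0$. For small $\zeta$ we have $g(x_1)=\alpha$, so $v(\alpha)=\frac1c(\frac1{x_1}-\frac1\alpha)$. If $\alpha=t_0$, then $\mathcal W=\{\theta\}$ and only the slope has to be chosen.

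The pairs $(v(\alpha),\mu(u))$ are therefore dense in $\mathcal W\times[0,\infty)$. Since $\mathcal I$ is continuous, the two infima agree. ∎
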